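# Limits of Timeliness for Many Devices Sharing a Channel and an Edge Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that offload computation-intensive status updates compete for bandwidth and for processor time. Qin et al. minimize the largest average age among such devices using Poisson task generation and fixed resource shares. We determine how much any causal scheduler can gain in their queueing model, where transmission and computation requirements are independent, exponential and unknown in advance. The gain never exceeds a factor of about 10.18. It is asymptotically at least about 6.97 when each device contributes a vanishing fraction of each load. Both constants are sharp.

We then study the second-order term for $M$ identical devices. When both resources have unit rate, the optimal age is $M/2+\Theta(\sqrt M)$. Without discarding and with first-come-first-served execution, it is $M/2+\sqrt M+O(1)$. If only each device's own tasks must stay in order, the coefficient of $\sqrt M$ lies between 0.942 and 0.955. With no restriction it is strictly smaller, but at least 0.752. The key lower bound splits the age into a continuum of admission control problems. The nearly matching policy deliberately samples fresher devices when it expects a long wait.

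## I. Introduction

A computation-intensive status update becomes useful only after it has been both transmitted and executed. Its timeliness therefore depends on two queues in tandem. Qin et al. [1] measure *timeliness of information* (ToI) by the average age at the output of this tandem. They derive formulas for it and use them to choose, for each device, a Poisson generation rate, a bandwidth share and a processor share.

Their optimization finds the best member of one family of designs. It leaves open what can be achieved by a scheduler that observes the queues and reallocates both resources over time. Such a scheduler faces a conflict. A backlog at the server keeps both resources busy, but the tasks in that backlog grow stale.

In this paper, we bound the gain of every causal scheduler over the design of [1]. We then quantify the cost of the conflict and show how it depends on the execution order.

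### A. Related Works

*1) Age in Edge Computing:* The average age of a Poisson stream in exponential tandem queues is studied in [1], [2]; see [3] for a survey. Chiariotti [4] analyzes periodic clients sharing a server under two fixed disciplines. Sun et al. [5] give a lower bound and a max-weight policy for choosing between local computing and offloading.

The closest model is that of Zhu and Gong [6], who optimize sampling and scheduling for sources sharing a channel and a server. They allow general service distributions, but minimize *peak* age with at most one waiting task. We minimize average age with no buffer limit. Our policies for balanced resources use a buffer that grows with the number of devices.

*2) Lower Bounds and Scheduling:* Throughput-based lower bounds are standard for a single hop [7], and our first-order bound is of this kind. Maximum-age-first scheduling is optimal in the single-server model of [8]. Time division and frequency division are compared in [9]. To our knowledge, the second-order term for a shared tandem has not been determined before.

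We use two ideas from queueing economics. The first is Naor's admission control problem [10]. The second is the priority-slot discipline [11], [12], in which an arrival takes the lowest vacant slot and the server attends to the lowest occupied slot. What we add is their connection to average age, and a rule for choosing which device fills each slot.

### B. Contributions

All results concern the exponential model of Sec. II. The first three assume identical devices.

- We prove a lower bound, at all service rates, for every policy that discards nothing and keeps each device's tasks in order (Proposition 1). At equal rates, we construct a policy whose $\sqrt M$ coefficient is within 1.3% of this bound (Proposition 2).
- At equal rates and large $M$, we show that letting a device's tasks overtake each other beats every such policy. No policy removes the $\sqrt M$ term (Proposition 3).
- For first-come-first-served (FCFS) execution without discarding, we find the optimal ToI up to an additive constant, uniformly in $M$ and the rates (Proposition 4).
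- For arbitrary devices, we obtain sharp limits on the gain over the optimized design of [1] (Proposition 5).

Sec. II gives the model and Sec. III the common tools. Secs. IV and V treat the edge and fog execution modes. Sec. VI returns to the case study of [1], and Sec. VII concludes.

## II. System Architecture

There are $M$ devices, one channel and one server. A task of device $m$ needs an exponential transmission time with mean $a_m$ at full bandwidth. It then needs an exponential execution time with mean $c_m$ at full processor speed. A fraction of a resource provides that fraction of its speed. As in the queueing analysis of [1], all requirements are independent. They are not revealed in advance.

A *policy* decides when each device generates a task (is *sampled*), how both resources are divided, and which tasks are discarded. It may use the entire past and private randomness, and it generates finitely many tasks in bounded time. The system starts empty with all ages zero.

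Let $\Delta_m(t)$ be the time since the generation of the freshest executed task of device $m$. The objective is the min-max ToI of [1]:

$$J=\max_m\ \limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H\Delta_m(t)\,dt .$$

We name two policy classes after the execution modes of [1].

- An **edge policy** discards nothing, and each device's tasks pass through both stages in generation order. This covers per-device virtual machines with arbitrary time-varying shares.
- A **fog policy** is an edge policy whose server works only on the earliest-arrived task present.

The infima of $J$ over all, edge and fog policies satisfy $J_{\rm all}\le J_{\rm edge}\le J_{\rm fog}$.

Until Sec. VI the devices are identical, with $a_m=1/\mu_t$ and $c_m=1/\mu_c$. We put $\rho=\mu_t/\mu_c$ and choose the time unit so that $\min(\mu_t,\mu_c)=1$.

By memorylessness, the system can then be driven by independent Poisson processes of *t-ticks* and *c-ticks*, with rates $\mu_t$ and $\mu_c$. A tick completes at most one task at its stage, and each task is chosen with probability equal to its share. A policy can simulate the ticks of an idle resource with a private timer.

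## III. Timeliness of Information Framework

### 1) Gaps and sojourn times

The *gap* of a device is the time since it was last sampled, or since time 0 if it has never been sampled. Let task $n$ be generated at time $g_n$, when its device has gap $X_n$. Let it be executed at $d_n=g_n+T_n$. It is *pending* in between.

Let $\hat T_n$ be the time from $g_n$ until this task or a later one of the same device is executed. Under an edge policy, $\hat T_n=T_n$. Telescoping the gaps gives

$$\Delta_m(t)=(\text{gap of }m\text{ at }t)+\sum_{n\text{ of device }m}X_n\,\mathbf 1\{g_n\le t<g_n+\hat T_n\}.\tag{1}$$

Our policies for identical devices begin with a uniformly random relabeling, so all devices have the same expected age. For fixed $M$, their times between samples have uniformly exponential tails, so the last incomplete gap contributes $o(H)$. Integrating (1) then yields

$$J\le\limsup_{H\to\infty}\frac1{MH}\,\mathbb E\sum_{g_n\le H}\Big(\tfrac12X_n^2+X_n\hat T_n\Big).\tag{2}$$

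### 2) Virtual queues

Let $Z^b$ be a stationary M/M/1 queue of capacity $b$, driven by the same ticks. It *admits* a t-tick when it is not full. Its throughput is

$$\lambda_b=\mu_c\frac{\sum_{i=1}^b\rho^i}{\sum_{i=0}^b\rho^i}\in\Big[\frac b{b+1},\,1\Big].$$

Its length $q_b$ just after an admission satisfies $\Pr(q_b=i)\propto\rho^i$ for $1\le i\le b$. Its mean sojourn time is $W_b=\mathbb Eq_b/\mu_c\le b$, and its mean length is $L_b=\lambda_bW_b$.

Given $q_b>i$, the variable $q_b-i$ has the law of $q_{b-i}$. Hence $\Pr(q_b>i+j)\le\Pr(q_b>i)\Pr(q_b>j)$. Summing over $i,j\ge0$ gives

$$\mathbb Eq_b^2\le2(\mathbb Eq_b)^2.\tag{3}$$

Our bounds are expressed through the concave increasing function

$$P(x)=\inf_{b\ge1}\Big(\frac x{\lambda_b}+W_b\Big).\tag{4}$$

The first lemma is a finite-horizon form of the classical optimality of thresholds in Naor's problem.

**Lemma 1.** *Let $Q$ be an adapted nonnegative integer process with $Q(0)=0$ and unit jumps. Suppose it jumps up only at t-ticks and down only at c-ticks. Let $n_i$ be its expected number of jumps from $i$ to $i-1$ in $[0,H]$. For every nonincreasing real sequence $(\omega_i)$,*

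$$\sum_{i\ge1}\omega_in_i\le\Gamma H,\qquad \Gamma=\max\Big\{0,\ \sup_{b\ge1}\lambda_b\,\mathbb E\,\omega_{q_b}\Big\}.$$

*Proof:* See Appendix A. ∎

Throughout, $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma 2.** *Starting from a stopping time, let $N(t)$ count the admissions of $Z^b$, and let $\sigma_n$ be the time until the $n$-th admission. For any starting distribution,*

$$\|N(t)-\lambda_bt\|\le b+\sqrt t,\qquad \|\lambda_b\sigma_n-n\|\le\zeta+\sqrt{n+\zeta},$$

*where $\zeta\le b$ is the norm of the change of $Z^b$ during $\sigma_n$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Suppose the tasks of some class are generated only at admissions of $Z^b$, at most one per admission, and are sent at full bandwidth. Suppose the server works at full speed on this class whenever it can. Then at most $Z^b+1$ tasks of the class are pending.*

*Proof:* The pending count rises only when $Z^b$ rises. At a c-tick it falls by one, unless the server holds no task of the class. In that case the count is at most one. ∎

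## IV. Timeliness of Information at Edge Tier

### A. Lower Bound Analysis

By (1), a pending task costs its gap per unit time. A scheduler could therefore reduce its cost by making tasks with small gaps do the waiting. The following bound limits this gain.

**Proposition 1.** *For identical devices and all $M$ and $\rho$,*

$$J_{\rm edge}\ge\frac1M\int_0^MP(x)\,dx .$$

*Proof:* Fix an edge policy with $J<\infty$ and a number $\theta>0$.

*1) Reduction to rewards.* Let $Y(t)$ be the sum of the gaps $X_n$ of the tasks at the server, and put $Y_n=Y(d_n-)$. Executions occur only at c-ticks, so

$$\mathbb E\sum_{d_n\le H}Y_n\le\mu_c\,\mathbb E\int_0^HY(t)\,dt .$$

Together with (1), this gives

$$\mathbb E\int_0^H\sum_m\Delta_m\,dt\ \ge\ \mathbb E\sum_{d_n\le H}\Big(\tfrac12X_n^2+\frac{Y_n}{\mu_c}\Big).$$

Each device's tasks are executed in order, so $\sum_{d_n\le H}X_n=MH-\sum_m\Delta_m(H)$. Since $J<\infty$, the quantity $\mathbb E\sum_m\Delta_m(H)$ is bounded along some sequence $H\to\infty$. Along that sequence,

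$$MJ\ge\theta M-\frac1H\,\mathbb E\sum_{d_n\le H}\Big(\theta X_n-\tfrac12X_n^2-\frac{Y_n}{\mu_c}\Big)-o(1).\tag{5}$$

*2) Decomposition into layers.* Let $Q^x(t)$ count the tasks at the server whose gap exceeds $x$. Then $Y=\int_0^\infty Q^x\,dx$, so the $n$-th summand in (5) is at most

$$\int_0^{X_n}\Big(\theta-x-\frac{Q^x(d_n-)}{\mu_c}\Big)dx .$$

For fixed $x$, the executions with $X_n>x$ are exactly the downward jumps of $Q^x$. Layers with $x>\theta$ contribute nothing positive. For $x\le\theta$, apply Lemma 1 to $Q^x$ with $\omega_i=\theta-x-i/\mu_c$. This gives

$$MJ\ge\theta M-\int_0^\theta G(R)\,dR,\qquad G(R)=\max\Big\{0,\ \sup_b\lambda_b(R-W_b)\Big\}.$$

*3) Choice of $\theta$.* For $x\ge0$, we have $G(R)>x$ if and only if $R>P(x)$. With $\theta=P(M)$, it follows that

$$\int_0^\theta G(R)\,dR=\int_0^M\big(\theta-P(x)\big)\,dx .$$

Substituting this proves the claim. ∎

**Corollary 1.** *If $\rho=1$, then $J_{\rm edge}\ge\frac M2+\frac{2\sqrt2}3\sqrt M+\frac12$.*

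*Proof:* Here $\lambda_b=b/(b+1)$ and $W_b=(b+1)/2$. Therefore

$$P(x)-x=\min_{b\ge1}\Big(\frac xb+\frac{b+1}2\Big)\in\Big[\sqrt{2x}+\tfrac12,\ \sqrt{2x}+1\Big].\tag{6}$$

Integrate the lower estimate. ∎

### B. A Nearly Optimal Policy

For a known sojourn time $T\le M$, the reward $MX-X^2/2-XT$ is largest at $X=M-T$. We use priority slots to make sojourn times roughly predictable, and then sample a device whose gap fits the prediction.

Let $\rho=1$, fix $y>0$, and for large $M$ put

$$B=\lfloor y\sqrt M\rfloor,\qquad k=\lceil M^{1/3}\rceil,\qquad w=M^{4/5}.$$

Implied constants in this section may depend on $y$.

Run $Z^1,\dots,Z^B$ in their joint stationary regime. Every tick preserves $0\le Z^{b+1}-Z^b\le1$, so a tick admitted by $Z^b$ is also admitted by $Z^{b+1}$. The *label* $\ell$ of a t-tick is the least $b\le B$ for which $Z^b$ admits it, or $\infty$ if there is none. Poisson arrivals see time averages, so

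$$\Pr(\ell=b)=\frac1{b(b+1)}\quad(b\le B),\qquad\Pr(\ell=\infty)=\frac1{B+1}.\tag{7}$$

Call a t-tick *ordinary* if $\ell\le k$. Call a device *free* if it has no pending task. Given predictions $h_\ell\in[0,M]$ with $h_\infty=M$, define target gaps $r_\ell=M-h_\ell$.

**Slot policy.**

1. At an ordinary tick, sample the *eligible* device with the largest gap.
2. At a t-tick with $k<\ell\le B$, sample a free device with gap in $[r_\ell-2w,\,r_\ell]$, if one exists. Generate no other tasks.
3. Give each task the label of its tick and send it at full bandwidth. At the server, give preemptive-resume priority to the smallest label.

In **version E**, only free devices are eligible. Each device then has at most one pending task, so this is an edge policy. In **version O**, every device is eligible, so a device's tasks may overtake each other. By Lemma 3, at most $B+1$ tasks are pending in either version.

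To define the predictions, consider a random walk with unit up and down rates, started at $\ell$ and reflected there. Let $\bar T_\ell$ be its time to reach $-1$, plus an independent unit exponential. We set

$$h_\ell=\mathbb E\bar T_\ell\quad(\text{version E, with }y<\sqrt2),\qquad h_\ell=\mathbb E\min(\bar T_\ell,M)\quad(\text{version O}).$$

Let $\tau$ be the exit time of standard Brownian motion from $(-1,1)$. We use the classical facts that $\mathbb E\tau=1$ and

$$\Pr(\tau>t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2t/8}\le\frac4\pi e^{-\pi^2t/8}.\tag{8}$$

**Lemma 4.** *Given the history at its generation, a task of label $\ell$ has sojourn time stochastically at most $\bar T_\ell$. Moreover, $\mathbb E\bar T_\ell=1+(\ell+1)(\ell+2)/2$, and $2\bar T_\ell/\ell^2\to\tau$ in distribution with convergence of all moments.*

*Proof:* The task reaches the server at the next t-tick. Consider the first later c-tick that finds $Z^\ell=0$. By Lemma 3, at most one task of label at most $\ell$ is then pending. So our task is executed by that tick. The wait for this tick is stochastically largest when $Z^\ell$ starts at $\ell$, which proves the domination.

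The successive downward passages of the walk have means $1,2,\dots,\ell+1$, which gives the mean. Donsker's theorem gives the limit law. The mean hitting time is $O(\ell^2)$ from every state, so the Markov property gives uniform exponential tails on the scale $\ell^2$. ∎

Write $\bar{\mathbb E}$ for the upper long-run expected average over t-ticks, with $X=T=\hat T=0$ at ticks that generate nothing. In the rest of this section, norms refer to this average. Let $X^+$ and $T^+$ denote the gap and sojourn time of the same device's next task. By (7) and Lemma 4,

$$\bar{\mathbb E}T=O(M^{1/2}),\qquad\bar{\mathbb E}T^2=O(M^{3/2}).\tag{9}$$

**Lemma 5.** *In version O, both $\|(X-M)_+\|$ and $\|(X^+-M)_+\|$ are $O(M^{2/3})$, and $\bar{\mathbb E}(X-r_\ell)^2=O(M^{17/12})$. In version E,*

$$\bar{\mathbb E}(X-r_\ell)^2\le\bar{\mathbb E}(T-M)_+^2+O(M^{17/12}).$$

*Proof:* See Appendix C. ∎

**Proposition 2.** *For identical devices with $\rho=1$ and all sufficiently large $M$,*

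$$J_{\rm edge}\le\frac M2+0.955\sqrt M .$$

*Proof:* Use version E. The gap is known at generation, so Lemma 4 gives $\bar{\mathbb E}[X^2/2+XT]\le\bar{\mathbb E}[X^2/2+Xh_\ell]$. We also have $\bar{\mathbb E}X\le M$ and the identity

$$\tfrac12X^2+Xh_\ell=MX-\tfrac12r_\ell^2+\tfrac12(X-r_\ell)^2 .$$

Thus (2) becomes

$$J\le\frac M2+\bar{\mathbb E}\Big[h_\ell-\frac{h_\ell^2}{2M}\Big]+\frac{\bar{\mathbb E}(X-r_\ell)^2}{2M}.\tag{10}$$

Insert (7) and Lemma 5, and write $\ell=z\sqrt M$. By Lemma 4, the sums over labels are Riemann sums with bounded, convergent integrands. Hence

$$\limsup_{M\to\infty}\frac{J-M/2}{\sqrt M}\le\frac y2-\frac{y^3}{24}+\frac1{2y}+\int_0^y\frac{\mathbb E(z^2\tau/2-1)_+^2}{2z^2}\,dz .$$

By (8), the integrand is at most $F(z)=64\pi^{-5}z^2e^{-\pi^2/(4z^2)}$. Since $\log F$ is concave and increasing, $\int_0^yF\le F(y)/(\log F)'(y)$.

Take $y=9/8$. The first three terms sum to less than $0.9477$. Also $F(y)<0.0377$ and $(\log F)'(y)>5.24$, so the integral is less than $0.0072$. The total is less than $0.955$. ∎

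### C. Overtaking and Discarding

**Proposition 3.** *For identical devices with $\rho=1$,*

$$\frac4{3\sqrt\pi}-o(1)\le\frac{J_{\rm all}-M/2}{\sqrt M}\le c_O+o(1),$$

*where*

$$c_O=\int_0^\infty\frac{\hat h(z)-\hat h(z)^2/2}{z^2}\,dz<\frac{2\sqrt2}3,\qquad\hat h(z)=\mathbb E\min\Big(\frac{z^2\tau}2,1\Big).$$

*The upper bound is achieved without discarding.*

*Proof:* *1) Lower bound.* Fix any policy and $u\le M\le t$. Let $D(u)$ count the devices with age below $u$ at time $t$. Each of them has a task generated after $t-u$ and executed by $t$. For every $s\in[t-u,t]$, this task used a t-tick in $(t-u,s]$ or a c-tick in $(s,t]$.

Minimizing the total number of these ticks over $s$ gives

$$\mathbb ED(u)\le u-\mathbb E\max_{0\le s\le u}S(s),$$

where $S$ is the difference of two independent unit-rate Poisson processes. By Donsker's theorem and Doob's inequality, the expected maximum is $(2+o(1))\sqrt{u/\pi}$ as $u\to\infty$. Therefore

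$$\mathbb E\sum_m\Delta_m(t)\ge\int_0^M\big(M-\mathbb ED(u)\big)\,du\ge\frac{M^2}2+\Big(\frac4{3\sqrt\pi}-o(1)\Big)M^{3/2}.$$

*2) Upper bound.* Use version O. We have $\hat T\le\min(T,X^++T^+)$. Moreover, $T>X^+$ is possible only if the next sample occurs at an ordinary tick. Thus

$$\hat T\le\min(T,M)+\mathbf 1\{T>M\}\Big[(X^+-M)_++T^+\mathbf 1\{\text{next sample is ordinary}\}\Big].$$

By Lemmas 4 and 5, the bracket has norm $O(M^{2/3})$. By (9) and Markov's inequality,

$$\|X\mathbf 1\{T>M\}\|\le M(\bar{\mathbb E}T/M)^{1/2}+\|(X-M)_+\|=O(M^{3/4}).$$

By Cauchy–Schwarz, replacing $X\hat T$ with $X\min(T,M)$ in (2) costs $O(M^{17/12})$ per tick. Hence (10) holds with an additional $O(M^{5/12})$. Its last term is also $O(M^{5/12})$, by Lemma 5. Taking Riemann sums as before bounds the coefficient of $\sqrt M$ by

$$\int_0^y\frac{\hat h-\hat h^2/2}{z^2}\,dz+\frac1{2y}.$$

This tends to $c_O$ as $y\to\infty$.

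*3) Strict inequality.* The variable $\tau$ has mean one and support $[0,\infty)$, so $\hat h(z)<\min(z^2/2,1)$ for every $z>0$. The function $s-s^2/2$ is strictly increasing on $[0,1]$. Consequently

$$c_O<\int_0^{\sqrt2}\Big(\frac12-\frac{z^2}8\Big)dz+\frac1{2\sqrt2}=\frac{2\sqrt2}3 .\qquad∎$$

Rough quadrature gives $c_O\approx0.92$. No proof uses this value.

## V. Timeliness of Information at Fog Tier

### A. Optimal FCFS Execution

Proposition 1 involves the mean of $P$ over $[0,M]$. Under FCFS execution, the optimum is governed by the value of $P$ at the midpoint.

**Proposition 4.** *For identical devices and all $M$ and $\rho$,*

$$J_{\rm fog}=P(M/2)+O(1),$$

*with an absolute implied constant. This is achieved by round-robin sampling at the admissions of a suitable $Z^b$.*

*Proof:* Let $\xi=P(M/2)-M/2$. Taking $b=\lceil\sqrt M\rceil$ in (4) shows that $0\le\xi\le\frac52\sqrt M$.

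*1) Lower bound.* Use (5) with $\theta=M$. Let $i_n$ be the number of tasks at the server just after task $n$ arrives. Under FCFS, task $n$ is present at $i_n$ executions, including its own. So $\sum_{d_n\le H}Y_n\ge\sum_{d_n\le H}X_ni_n$.

Maximizing over each $X_n$ bounds the sum in (5) by $\sum_{d_n\le H}\omega_{i_n}$, where $\omega_i=\frac12(M-i/\mu_c)_+^2$. The upward jumps of the server queue to $i$ exceed its downward jumps from $i$ by at most one, and $\sum_i\omega_i<\infty$. Lemma 1 therefore gives

$$J-\frac M2\ge\inf_b\Big[(1-\lambda_b)\frac M2+\lambda_b\,\mathbb E\,\phi(q_b/\mu_c)\Big],\qquad\phi(u)=\frac M2-\frac{(M-u)_+^2}{2M}.$$

The function $\phi$ is nondecreasing and satisfies $\phi(u)\ge u-u^2/(2M)$. Fix $b$ and put $v=\min(W_b,\xi)$. Scaling the argument of $\phi$ by $v/W_b\le1$ and using (3), we obtain

$$\mathbb E\,\phi(q_b/\mu_c)\ge v-\xi^2/M .$$

Let $K=(1-\lambda_b)M/2+\lambda_bv$. Then $K\ge\lambda_b\xi$: this is immediate if $v=\xi$, and follows from (4) if $v=W_b$. If $K<\xi$, then $1-\lambda_b<2\xi/M$. So in every case $K\ge\xi-2\xi^2/M$. It follows that

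$$J-M/2\ge\xi-3\xi^2/M\ge\xi-19 .$$

*2) Upper bound.* Choose $b$ with $M/(2\lambda_b)+W_b\le P(M/2)+1$. Then $L_b\le W_b=O(\sqrt M)$. At each admission of $Z^b$, sample the next device in cyclic order. Run both resources at full speed. In this step, averages are taken over tasks.

A gap spans $M$ admissions, so its mean is $M/\lambda_b$. At each end of the gap, $Z^b$ has the law of $q_b$. Since $\mathbb Eq_b=1+\mathbb E[Z^b\mid Z^b<b]\le1+L_b$, inequality (3) gives $\|q_b\|=O(\sqrt M)$. Lemma 2 and $\lambda_b\ge1/2$ then give $\|X-M/\lambda_b\|=O(\sqrt M)$.

By Lemma 3 and Little's law, $\mathbb ET\le(L_b+1)/\lambda_b\le W_b+2$. Also, $T$ is at most one transmission time plus $q_b+1$ execution times, so $\|T\|=O(\sqrt M)$. Both $\operatorname{Var}X$ and $\operatorname{Cov}(X,T)$ are thus $O(M)$. By (2),

$$J\le\frac{\lambda_b}M\,\mathbb E\big[\tfrac12X^2+XT\big]\le\frac M{2\lambda_b}+W_b+O(1).\qquad∎$$

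### B. Comparison of Execution Modes

**Corollary 2.** *For identical devices with $\rho=1$, the quantity $(J-M/2)/\sqrt M$ satisfies the following bounds as $M\to\infty$.*

| Optimum | Lower limit at least | Upper limit at most |
|---|---|---|
| $J_{\rm fog}$ | $1$ | $1$ |
| $J_{\rm edge}$ | $2\sqrt2/3=0.9428\ldots$ | $0.955$ |
| $J_{\rm all}$ | $4/(3\sqrt\pi)=0.7522\ldots$ | $c_O<2\sqrt2/3$ |

*In particular, both $J_{\rm fog}-J_{\rm edge}$ and $J_{\rm edge}-J_{\rm all}$ are $\Theta(\sqrt M)$.*

*Proof:* Combine (6), Corollary 1 and Propositions 2–4. ∎

**Corollary 3.** *For identical devices and fixed $\rho\ne1$, both $J_{\rm edge}$ and $J_{\rm fog}$ equal*

$$\frac M2+O(1)\quad\text{if }\rho<1,\qquad\qquad\frac M2+\log_\rho M+O(1)\quad\text{if }\rho>1 .$$

*The implied constants depend on $\rho$.*

*Proof:* If $\rho<1$, letting $b\to\infty$ in (4) gives $0\le P(x)-x\le1/(\mu_c-1)$. If $\rho>1$, then $1/\lambda_b-1=\Theta(\rho^{-b})$ and $W_b=b-O(1)$. Hence $P(x)-x=\log_\rho(1+x)+O(1)$. Apply Propositions 1 and 4. ∎

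The static age formula in the next section is symmetric in the two service rates. Corollary 3 shows that the dynamic edge and fog optima are not.

## VI. Case Study: Fixed Shares and Poisson Generation

### A. Problem Formulation

We now allow arbitrary $a_m$ and $c_m$. By [1, Proposition 1], a device with Poisson rate $\lambda$ and dedicated service rates $u,v>\lambda$ has ToI

$$f(\lambda,u,v)=\frac1\lambda+\frac1u+\frac1v+\frac{\lambda^2}{u^2(u-\lambda)}+\frac{\lambda^2}{v^2(v-\lambda)}+\frac{\lambda^2}{uv(u+v-\lambda)} .$$

The statement in [1] prints $\mu_c+\mu_c$ in the last denominator. Its proof gives $\mu_t+\mu_c$, which we use.

Problem (P1) of [1] minimizes $\max_mf(\lambda_m,\beta_m/a_m,\alpha_m/c_m)$ over the generation rates and over shares with $\sum\beta_m\le1$ and $\sum\alpha_m\le1$. Denote its global optimum by $J_{\rm P1}$. Define

$$\Lambda=\max\Big(\sum_ma_m,\sum_mc_m\Big),\qquad\gamma_1=\min_\lambda f(\lambda,1,\infty)\approx3.484,\qquad\gamma_2=\min_\lambda f(\lambda,1,1)\approx5.088 .$$

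Call an instance *$\varepsilon$-fine*, for $\varepsilon\le1$, if $a_m\le\varepsilon\sum_ia_i$ and $c_m\le\varepsilon\sum_ic_i$ for every $m$.

### B. Performance Limits

**Proposition 5.** *Every instance satisfies $J_{\rm P1}\le2\gamma_2J_{\rm all}$. Every $\varepsilon$-fine instance satisfies $J_{\rm P1}\ge\big(2\gamma_1-O(\sqrt\varepsilon)\big)J_{\rm fog}$. Neither constant can be improved.*

*Proof:* *1) The static optimum.* The shares $\beta_m=a_m/\Lambda$ and $\alpha_m=c_m/\Lambda$ give every device the rates $u=v=1/\Lambda$. Conversely, any allocation leaves some device a rate of at most $1/\Lambda$ at one stage. Hence

$$\gamma_1\Lambda\le J_{\rm P1}\le\gamma_2\Lambda .$$

*2) All policies.* Let $N_m$ count the executions for device $m$ in $[0,H]$. The resource constraints give $\sum a_m\mathbb EN_m\le H$ and $\sum c_m\mathbb EN_m\le H$. So some fixed device has $\mathbb EN_m\le H/\Lambda$ along a sequence $H\to\infty$.

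This device has age at most $u$ for a total time of at most $u(N_m+1)$. Asymptotically, its time-averaged age distribution therefore dominates the uniform law on $[0,\Lambda]$. Thus $J_{\rm all}\ge\Lambda/2$.

*3) A fog policy for fine instances.* Slow down one resource so that $\sum a_m=\sum c_m=\Lambda$. Order the devices so that all partial sums of $a_m-c_m$ lie in $[-\varepsilon\Lambda,\varepsilon\Lambda]$. This is done by appending, whenever the current sum is nonzero, a term of the opposite sign.

In each round, the devices are sampled and transmit back to back in this order. The next round starts when all $M$ tasks have been executed. Let $S_i$ and $S_i'$ be the transmission and execution times. Measured from the start of the round, device $m$ is sampled at time $g$ and its task is executed at time $d$, where

$$g=\sum_{i<m}S_i,\qquad d=\max_{j\le m}\Big(\sum_{i\le j}S_i+\sum_{i=j}^mS_i'\Big).$$

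By Doob's inequality, the largest deviation of either sequence of partial sums from its mean has norm at most $2\sqrt\varepsilon\Lambda$. So $g$ and $d$ are both within $O(\sqrt\varepsilon\Lambda)$ of $\sum_{i\le m}c_i$ in norm. The round length $U$ is equally close to $\Lambda$.

Let $U_-$ and $g_-$ refer to the previous round. The area under $\Delta_m$ in the current round is

$$d(U_--g_-)+\tfrac12U^2-g(U-d).$$

Its mean is $\big(\frac12+O(\sqrt\varepsilon)\big)\Lambda^2$. The rounds are i.i.d. and $\mathbb EU\ge\Lambda$, so $J_{\rm fog}\le\big(1+O(\sqrt\varepsilon)\big)\Lambda/2$. Both inequalities follow.

*4) Sharpness.* Take identical devices with $\rho=1$, so that $\Lambda=M$ and $\varepsilon=1/M$. Every static allocation gives some device $u+v\le2/M$.

For fixed $\lambda$ and $u+v$, the function $f$ is smallest at $u=v$. Indeed, $1/u+\lambda^2/(u^2(u-\lambda))$ is convex in $u$, and $uv$ is largest at $u=v$. Hence $J_{\rm P1}=\gamma_2M$, and $J_{\rm P1}/J_{\rm all}\to2\gamma_2$ as $M\to\infty$.

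Next take any number of identical devices and let $\rho\to0$. Equal shares give $J_{\rm P1}\le(\gamma_1+o(1))\Lambda$, so $J_{\rm P1}/J_{\rm fog}\le2\gamma_1+o(1)$. ∎

**Corollary 4 (process-related ToI).** *Replace $\Delta_m$ in the objective by $\psi(\Delta_m)$, where $\psi$ is common to all devices, concave and nondecreasing, and $\psi(0)=0$. No policy improves on the best fixed-share Poisson design by more than the factor $2\gamma_2$. This covers the Gauss–Markov penalty $\psi(\Delta)=\sigma^2(1-e^{-\kappa\Delta})$ of [1].*

*Proof:* By Jensen's inequality, the allocation in step 1 costs at most $\psi(\gamma_2\Lambda)\le\gamma_2\psi(\Lambda)$. By step 2, every policy costs at least $\int_0^1\psi(\Lambda s)\,ds\ge\psi(\Lambda)/2$. ∎

## VII. Conclusion

In the independent exponential model, dynamic scheduling improves the optimized design of [1] by at most the sharp factor $2\gamma_2\approx10.18$. For identical devices with balanced resources, an excess of order $\sqrt M$ over the throughput bound is unavoidable. Its coefficient is exactly one under FCFS execution without discarding. It drops when tasks of different devices may be reordered, and drops again when a device's own tasks may overtake.

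The last two coefficients are bounded here but not determined exactly. We also do not treat the case in which one task size fixes both service requirements.

## Appendix A: Proof of Lemma 1

Let $t_i$ be the expected time that $Q$ spends at $i$ during $[0,H]$. Then $n_i\le\mu_ct_i$. Each jump from $i$ to $i-1$ is preceded by its own jump from $i-1$ to $i$, so also $n_i\le\mu_tt_{i-1}$.

Define $u_0=0$ and, for $i\ge0$,

$$v_{i+1}=\frac{\Gamma-\mu_cu_i}{\mu_t},\qquad u_{i+1}=(\omega_{i+1}-v_{i+1})_+ .$$

We claim that $v_{q+1}\ge0$ for every $q\ge0$. Let $j\le q$ be the last index with $u_j=0$. Then $u_i+v_i=\omega_i$ for $j<i\le q$. Multiply the equation $\mu_cu_i+\mu_tv_{i+1}=\Gamma$ by $\rho^{i-j}$ and sum over $j\le i\le q$. This gives

$$\mu_t\rho^{q-j}v_{q+1}=\Gamma\sum_{i=0}^{q-j}\rho^i-\mu_c\sum_{i=1}^{q-j}\rho^i\omega_{j+i}.$$

The right side is nonnegative, by $\omega_{j+i}\le\omega_i$ and the definition of $\Gamma$. This proves the claim.

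Since $u_i,v_i\ge0$ and $u_i+v_i\ge\omega_i$,

$$\sum_{i\ge1}\omega_in_i\le\sum_{i\ge1}(u_i\mu_ct_i+v_i\mu_tt_{i-1})=\Gamma\sum_{i\ge0}t_i=\Gamma H .\qquad∎$$

## Appendix B: Proof of Lemma 2

Put $\delta_0=0$ and define $\delta_1,\dots,\delta_{b+1}$ by

$$\mu_t(1-\delta_{i+1})+\mu_c\delta_i=\lambda_b,\qquad0\le i\le b .$$

Multiplying by $\rho^i$ and summing shows that $\delta_{b+1}=1$. The recursion iterates an increasing map, so the sequence is monotone. It therefore lies in $[0,1]$.

Let $\chi(z)=\sum_{i\le z}\delta_i$, which is 1-Lipschitz. The process $N(t)-\chi(Z^b(t))$ has jumps in $[0,1]$ and drift $\lambda_b$ in every state. Hence

$$N(t)-\lambda_bt-\chi(Z^b(t))+\chi(Z^b(0))$$

is a martingale whose predictable quadratic variation is at most $\lambda_bt\le t$. This gives the first bound.

Optional stopping at $\sigma_n$ gives $\lambda_b\mathbb E\sigma_n\le n+\zeta$. The stopped martingale therefore has norm at most $\sqrt{n+\zeta}$, which gives the second bound. ∎

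## Appendix C: Proof of Lemma 5

The first task of each device, the first $M$ t-ticks and the ticks before time $M$ do not affect long-run averages. We ignore them.

*1) Gaps are not too long.* Suppose device $m$ has just been sampled. Let $\mathcal S$ be the set of devices whose latest sample precedes this one. It has at most $M-1$ members and can only shrink.

Let $\sigma$ be the time until $M$ further ordinary ticks have occurred. Ordinary ticks are the admissions of $Z^k$. So Lemma 2 gives, conditionally on the past,

$$\|\sigma-M\|=O(M/k+k+\sqrt M)=O(M^{2/3}).$$

In version O, each ordinary tick samples a member of $\mathcal S$ as long as $\mathcal S$ is nonempty. Hence $X^+\le\sigma$.

In version E, each ordinary tick samples a member of $\mathcal S$ unless none is free, in which case $|\mathcal S|\le B+1$. So $|\mathcal S|\le B+1$ after time $\sigma$. Once $m$ is free, each ordinary tick samples either $m$ or a member of $\mathcal S$, until $m$ is sampled. Hence

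$$X^+\le\max(\sigma,T)+\sigma',$$

where $\sigma'$ is the time for $B+2$ further ordinary ticks. By Lemma 2, $\|\sigma'\|=O(\sqrt M)$.

Every gap is the $X^+$ of the device's preceding task. Therefore

$$\|(X-M)_+\|\le\|(X^+-M)_+\|\le\begin{cases}O(M^{2/3})&\text{in version O},\\ \|(T-M)_+\|+O(M^{2/3})&\text{in version E}.\end{cases}\tag{11}$$

*2) Ordinary ticks.* At least $M-B-1$ devices are eligible at any time. This implies:

(∗) An ordinary tick never selects a device that was sampled at one of the preceding $M-B-2$ t-ticks.

At an ordinary tick, $X$ is thus at least the sum of the preceding $M-B-2$ intervals between t-ticks. So $(M-X)_+$, restricted to ordinary ticks, has norm $O(\sqrt M)$. At such ticks we also have $h_\ell=O(k^2)=O(M^{2/3})$ and

$$|X-r_\ell|\le(X-M)_++(M-X)_++h_\ell .$$

By (11), ordinary ticks contribute $O(M^{4/3})$ to $\bar{\mathbb E}(X-r_\ell)^2$ in version O. In version E, (9) gives $\|(T-M)_+\|=O(M^{3/4})$. Their contribution is then at most $\bar{\mathbb E}(T-M)_+^2+O(M^{17/12})$.

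*3) Other ticks.* If $\ell=\infty$, then $X=r_\ell=0$. Consider a tick at time $t$ with $k<\ell\le B$. We have $|X-r_\ell|\le2w$ unless $r_\ell>2w$ and no suitable device exists. In that exceptional case, $|X-r_\ell|\le M$.

Call time $t$ *good* if both of the following hold.

- Every subinterval of $[t-M,t)$ contains a number of t-ticks within $w/2$ of its length.
- At most $w/8$ t-ticks in $[t-M,t)$ are not ordinary.

By Kolmogorov's inequality, the first condition fails with probability $O(M/w^2)$. By Lemma 2, the count in the second condition is within $O(\sqrt M)$ of $M/(k+1)=o(w)$ in norm. By Chebyshev's inequality, it also fails with probability $O(M/w^2)$. Poisson arrivals see time averages, so the same bounds hold at t-ticks.

Suppose that $t$ is good and $r_\ell>2w$. The interval $I=[t-r_\ell+w,\ t-r_\ell+2w]$ contains at least $3w/8$ ordinary ticks. It lies in $[t-M+w,t)$, which contains at most $M-w/2<M-B-2$ t-ticks.

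By (∗), the ordinary ticks in $I$ sampled distinct devices, and none of these devices was sampled again at an ordinary tick before $t$. At most $w/8$ of them were sampled again at other ticks. At most $B+1$ of them are not free. Since $w/4>B+1$, one of them is free and has gap in $[r_\ell-2w,\,r_\ell-w]$. So the exceptional case does not occur at a good time.

The ticks that are not ordinary therefore contribute at most

$$\frac{4w^2}{k+1}+M^2\cdot O\Big(\frac M{w^2}\Big)=O(M^{7/5}).$$

Since $7/5<17/12$, the lemma follows. ∎

## References

[1] X. Qin, Y. Li, X. Song, N. Ma, C. Huang, and P. Zhang, "Timeliness of information for computation-intensive status updates in task-oriented communications," arXiv:2209.13259, 2022.

[2] C. Kam, J. P. Molnar, and S. Kompella, "Age of information for queues in tandem," in *Proc. IEEE MILCOM*, 2018.

[3] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," arXiv:2007.08564, 2020.

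[4] F. Chiariotti, "Age of information analysis in shared edge computing servers," arXiv:2307.02166, 2023.

[5] J. Sun, L. Wang, Z. Nan, Y. Sun, S. Zhou, and Z. Niu, "Optimizing task-specific timeliness with edge-assisted scheduling for status update," arXiv:2310.18895, 2023.

[6] J. Zhu and J. Gong, "Multi-source peak age of information optimization in mobile edge computing systems," arXiv:2508.14328, 2025.

[7] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020, 2019.

[8] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Optimal sampling and scheduling for timely status updates in multi-source networks," arXiv:2001.09863, 2020.

[9] H. Pan and S. C. Liew, "Information update: TDMA or FDMA?" arXiv:1911.02241, 2019.

[10] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, no. 1, pp. 15–24, 1969.

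[11] M. Haviv and B. Oz, "Regulating an observable M/M/1 queue," *Operations Research Letters*, vol. 44, no. 2, pp. 196–198, 2016.

[12] C.-L. Wang, "On socially optimal queue length," *Management Science*, vol. 62, no. 3, 2016.
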